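# Pareto Ensemble Pruning Matches Greedy Ordering: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble pruning seeks a small and accurate subset of $n$ trained classifiers. The main theorem of Qian, Yu, and Zhou (2015) states that, for any objective, their Pareto Ensemble Pruning (PEP) algorithm matches greedy ordering at any size within $O(n^4\log n)$ expected evaluations, where the two methods break ties alike. In this paper, we prove the theorem from a single waiting-time estimate, by measuring progress on the offspring instead of the population. We also show that the bound is tight for some objective, and give compact proofs of their two results on special pruning tasks.

## Introduction

An ensemble predicts by combining many classifiers. Dropping some of them makes it cheaper, and can make it more accurate as well (Zhou, Wu, and Tang 2002). Ensemble pruning is the problem of deciding which ones to keep.

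Two families of pruning methods are relevant here. Ordering-based pruning (OEP) adds classifiers greedily (Martínez-Muñoz, Hernández-Lobato, and Suárez 2009). Optimization-based pruning searches over subsets, for example by a single-objective evolutionary algorithm (SEP). Qian, Yu, and Zhou (2015) proposed PEP, which treats performance and size as separate objectives. It couples the multi-objective algorithm of Giel (2003) with variable-depth search (VDS) (Lin and Kernighan 1973). Their main result, Theorem 1, says that PEP efficiently does at least as well as OEP on every task.

Their proof, the only one we know of, rests on the observation that VDS started from the empty set is OEP. It remains to bound the time until mutation produces the empty set. For this they prove a lemma that follows the smallest size in the population by the fitness-level method (Wegener 2001), as is also done by Friedrich and Neumann (2015). A second waiting-time argument treats the case that the initial solution is already empty. There is in fact a third case, in which VDS inserts the empty set into the population before mutation produces it. This case is not treated, although the second argument would repair it.

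We keep their observation and the fitness-level method, and change what the levels measure. We wait for an *offspring* of size less than $k$, successively for $k=n,\ldots,1$, whether or not it improves the population. The last wait then ends with exactly the event that starts the greedy run. So the separate lemma, the cases on how the empty set arrived, and the second waiting time all disappear. The proof takes three short paragraphs and cites no result.

The following sections give the algorithms, the proof of the main theorem, three supplementary theorems on which that proof does not depend, and the conclusion.

## The PEP Algorithm

Let $H$ be a set of $n\ge2$ classifiers. A solution is a subset $s\subseteq H$, and *flipping* a classifier changes its membership in $s$. Given any $f:2^H\to\mathbb R\cup\{+\infty\}$, the aim is to minimize the objective vector $(f(s),|s|)$.

**Definition 1 (Domination).** *A solution $s$ weakly dominates $s'$ if $f(s)\le f(s')$ and $|s|\le|s'|$. It dominates $s'$ if, in addition, one of the inequalities is strict.*

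PEP maintains a population $P$. When a solution $q$ is *offered* to $P$, it is rejected if some member dominates it. Otherwise it is *accepted*: the members that $q$ weakly dominates are deleted, and $q$ is inserted.

**Algorithm 1 (PEP).** *Start with $P$ consisting of one uniformly random solution, and repeat:*

1. *Pick a parent $s\in P$ uniformly at random.*
2. *Create the offspring $s'$ from $s$ by flipping each classifier independently with probability $1/n$.*
3. *Offer $s'$. If it is accepted, offer every solution returned by $\mathrm{VDS}(s')$.*

**Algorithm 2 (VDS).** *From the given solution, make $n$ moves. Each move flips one classifier not yet flipped in this call, chosen to minimize the resulting $f$ value. Return the $n$ solutions reached.*

When stopped, PEP outputs the member of $P$ preferred by a user-given criterion. As in the original analysis, the optimization time is the number of evaluations of $f$, repetitions included. An iteration costs one evaluation, plus $n(n+1)/2$ if it calls VDS.

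## Theoretical Analysis

The method to be matched is the following.

**Algorithm 3 (OEP).** *Let $G_0=\emptyset$. For $j=1,\ldots,n$, let $G_j=G_{j-1}\cup\{h\}$, where $h\notin G_{j-1}$ minimizes $f(G_{j-1}\cup\{h\})$. Output the best of $G_1,\ldots,G_n$ under a given criterion.*

### PEP Matches OEP at Every Size

Theorem 1 is the main theorem of Qian, Yu, and Zhou (2015), with an explicit constant. As is implicit in their proof, OEP and VDS break ties by the same fixed rule. Independent random ties are covered by Remark 1.

**Theorem 1.** *For any objective and any initial solution, after at most $4n(n+1)(1+\ln n)$ expected iterations, and hence $O(n^4\log n)$ expected optimization time, the population of PEP permanently contains, for every $j$, a solution weakly dominating $G_j$.*

The idea is to count the offspring size down to zero, at which point VDS carries out OEP.

*Proof.* Solutions of equal size are comparable, so $P$ holds at most one of each size, and $|P|\le n+1$. A solution is rejected or deleted only in favor of one that weakly dominates it. By transitivity,

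$$\text{a solution once offered is always weakly dominated by a member of }P.\tag{1}$$

Divide the run into consecutive phases $k=n,\ldots,1$, where phase $k$ ends with its first iteration whose offspring has size less than $k$. Throughout phase $k$, some $s\in P$ has $|s|\le k$. This is trivial for $k=n$, and otherwise follows by applying (1) to the last offspring of phase $k+1$. To end the phase, it suffices to pick $s$ and flip exactly one of its elements and nothing else (if $|s|=k$), or nothing at all (if $|s|<k$). Whatever the past, this has probability at least

$$\frac1{n+1}\cdot\frac kn\Big(1-\frac1n\Big)^{n}\ \ge\ \frac{k}{4n(n+1)}.$$

So the phases together take at most $\sum_{k=1}^n 4n(n+1)/k\le4n(n+1)(1+\ln n)$ expected iterations, each of cost $O(n^2)$.

Phase 1 ends with the offspring $\emptyset$. Nothing dominates it, so $\mathrm{VDS}(\emptyset)$ is called. In this call the unflipped classifiers are exactly the unselected ones, so each move is the corresponding step of OEP. Thus $G_1,\ldots,G_n$ are all offered, and (1) gives the claim. □

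**Remark 1.** Suppose instead that OEP and VDS break ties uniformly at random and independently. For any fixed $j$, PEP still finds a solution weakly dominating $G_j$ in $O(n^4\log n)$ time, in expectation over both algorithms.

To see this, let $v_1<\cdots<v_r$ be the possible values of $f(G_j)$, with probabilities $p_1,\ldots,p_r$, and put $F_i=p_1+\cdots+p_i$. Every possible run of OEP has probability at least $1/n!$, so $p_1\ge1/n!$. The bound on the phases is unchanged. After them, $\emptyset$ stays in $P$, and each iteration copies it with probability at least $1/(4(n+1))$, starting a fresh run of OEP. Matching the value $v_i$ therefore takes at most $4(n+1)/F_i$ further expected iterations. The average over $i$ is $O(n^2\log n)$, because

$$\sum_{i=1}^r\frac{p_i}{F_i}\le1+\int_{p_1}^1\frac{dx}{x}\le1+n\ln n.$$

### PEP Can Outperform OEP

This subsection and the next reprove Theorems 2 and 3 of Qian, Yu, and Zhou (2015). The task is binary classification, and $f(s)$ is the validation error of the majority vote of $s$. As in their calculations, a tied vote counts as half an error and $f(\emptyset)=+\infty$. OEP also uses $f$ as its final criterion.

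Let $\mathrm{err}(h)=f(\{h\})$. Given a classifier $h^*$, let $d(h)$ be the fraction of examples on which both $h$ and $h^*$ err. In this notation, their first situation reads as follows.

**Situation 1.** *There are a three-element set $H'\subseteq H$, no two members of which err on the same example, and a classifier $h^*\notin H'$, such that:*

1. *every $h\in H'$ has $\mathrm{err}(h)>\mathrm{err}(h^*)$ and $d(h)>0$;*
2. *every $g\notin H'\cup\{h^*\}$ has $\mathrm{err}(g)>\max_{H'}\mathrm{err}$ and $d(g)>\min_{H'}d+\max_{H'}d$.*

**Theorem 2.** *In Situation 1, the output of OEP has size at least 3, and has positive error if its size is 3. If VDS breaks ties uniformly at random, PEP finds a solution with objective vector $(0,3)$ in $O(n^4\log n)$ expected time.*

We use the search path of the original proof, which also relies on random ties. Both methods pick $h^*$ and then $H'$, but only VDS can drop $h^*$ afterwards.

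*Proof.* The error of a pair is the mean of its two individual errors. Hence

$$f(s)>\mathrm{err}(h^*)\quad\text{whenever }|s|\le2\text{ and }s\ne\{h^*\},\tag{2}$$

and OEP picks $h^*$ and then some $a\in H'$. Below, $g$ denotes any classifier outside $H'\cup\{h^*\}$.

For $x\in H'\setminus\{a\}$, we have $f(\{h^*,a,x\})=d(a)+d(x)$. The smaller of these two values is at most $\min_{H'}d+\max_{H'}d<d(g)\le f(\{h^*,a,g\})$. So the third pick is some $b\in H'$. Writing $H'=\{a,b,c\}$, we get

$$0<f(G_3)=d(a)+d(b)<d(a)+d(b)+d(c)\le\mathrm{err}(h^*).$$

Thus $G_3$ has positive error and beats $G_1$ and $G_2$, which proves the claim on OEP.

Consider a fourth pick $x$. On an example where $h^*$ errs, some number $j\le2$ of $a,b,x$ err, and the loss is $j/2$. Hence $f(\{h^*,a,b,x\})\ge(d(a)+d(b)+d(x))/2$, with equality for $x=c$. As $d(g)>d(c)$, the fourth pick is $c$, and $f(G_4)<\mathrm{err}(h^*)$.

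In $\mathrm{VDS}(\{h^*\})$, only $h^*$ can be deleted. Deleting it gives $+\infty$ in the first move, and by (2) loses to the greedy addition in the next two. So three moves lead to $H'\cup\{h^*\}$. Deleting $h^*$ now gives error 0, and is chosen with probability at least $1/n$.

By the proof of Theorem 1 and (2), $\{h^*\}$ is permanently in $P$ after $O(n^2\log n)$ expected iterations. Each later iteration copies it, and so calls VDS on it, with probability at least $1/(4(n+1))$. Hence $H'$ is offered within $4n(n+1)$ further expected iterations, and by (2) it is accepted. □

### SEP Can Be Exponentially Slower

**Algorithm 4 (SEP).** *Start with a uniformly random $s$. Repeatedly create $s'$ from $s$ as in step 2 of PEP, and replace $s$ by $s'$ if $f(s')\le f(s)$.*

**Situation 2.** *The classifiers $h_2,\ldots,h_n$ agree on all validation examples, and $h_1$ has a smaller error than they do.*

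**Theorem 3.** *In Situation 2, OEP finds the optimal solution $\{h_1\}$ in $O(n^2)$ time. SEP finds it within $T$ evaluations with probability at most $T(n+1)2^{-n}$. In particular, SEP needs more than $2^{n/2}$ evaluations with probability $1-2^{-\Omega(n)}$.*

The original proof uses a negative drift theorem and a Chernoff bound. Both can be avoided by the union-bound argument that Doerr (2018, Section 5.1) gave for the needle function.

*Proof.* OEP picks $h_1$ first and makes $O(n^2)$ evaluations in all.

Let $B$ consist of the $n+1$ solutions $\emptyset$, $\{h_1\}$ and $\{h_1,h_i\}$ for $i\ge2$. Outside $B$, the identical classifiers decide the vote, so $f$ is constant. Up to and including its first evaluation in $B$, SEP therefore follows the random walk that accepts every offspring. Independent flips preserve the uniform distribution, so each point of this walk lies in $B$ with probability $(n+1)2^{-n}$. A union bound over its first $T$ points gives the claim. □

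### PEP Can Need All of Its Time

Finally, we show that the countdown in Theorem 1 loses only a constant factor in the worst case over all objectives. The objective used below is artificial, and is not claimed to be a validation error.

**Theorem 4.** *Let $m=\lfloor n/4\rfloor$ and $f(s)=\big||s|-m\big|$. Under any tie-breaking, PEP from a uniformly random initial solution needs $\Omega(n^4\log n)$ expected time until $P$ contains a solution weakly dominating $G_1$.*

The idea is that VDS fills the population without helping it toward small sizes. A large population similarly underlies the $\Omega(n^2\log n)$ bounds without VDS of Bossek and Sudholt (2024) and Doerr, Krejca, and Opris (2025). The final summation is the additive drift argument (He and Yao 2001).

*Proof.* Let $n$ be large. A VDS call from size $l\le n-m$ ends at the complement of its input, whose size is at least $m$. So whenever the current size is below $m$, an addition is available and is strictly preferred. Thus the call moves straight to size $m$, and never goes below $\min\{l,m-1\}$.

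By Chebyshev's inequality, the initial size lies in $[m,n-m]$ with probability at least $1/2$. Independently, the first offspring equals its parent with probability at least $1/4$. Condition on both events. Solutions of size at most $m$ are never dominated, and those of size $m$ dominate all larger ones. Hence, after every iteration, the sizes in $P$ form an interval $\{k,\ldots,m\}$, with $k\ge m-1$ after the first. Moreover, $k$ can drop below a value $i\le m/2$ only through an offspring of size less than $i$.

Define

$$\Phi=\sum_{2\le i\le\min\{k,m/2\}}\frac1i.$$

It starts at $\Omega(\log n)$, and vanishes exactly when the target is reached. Fix an index $i$ in this sum. A parent of size $l\in\{k,\ldots,m\}$ is picked with probability $1/(m-k+1)$. Its offspring has size less than $i$ only if at least $l-i+1$ of its elements flip, which has probability at most

$$\binom{l}{l-i+1}n^{-(l-i+1)}\le\frac{i}{n\,(l-i+1)!}.$$

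Since $(m-k+1)(l-i+1)\ge m-i+1\ge m/2$, the expected decrease of $\Phi$ in one iteration is at most

$$\frac2{mn}\sum_{i\le k\le l}\frac1{(l-i)!}\le\frac2{mn}\sum_{t\ge0}\frac{t+1}{t!}=\frac{4e}{mn}.$$

Let $\tau$ count the iterations after the first until $\Phi=0$. Summing the expected decreases gives $\frac{4e}{mn}E[\tau]=\Omega(\log n)$, so $E[\tau]=\Omega(n^2\log n)$. Whatever the past, an iteration copies its parent, and thus calls VDS, with probability at least $1/4$. So at least $E[\tau]/4-1$ calls are completed in expectation, each costing $n(n+1)/2$ evaluations. □

## Conclusion

PEP reproduces OEP as soon as one offspring is empty, provided the two break ties alike. Placing the fitness levels on the offspring reaches this event with one estimate, and the resulting $O(n^4\log n)$ bound cannot be improved for general objectives. We have not determined whether it is also tight when the objective is the validation error of majority voting.
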